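# A Note on Sharp Distribution-Free Confidence Bounds for Maximum Linear Separation

Claude

*Autonomous unpublished manuscript*

SUMMARY

We determine how far the empirical maximum linear separation (MLS) of two absolutely continuous distributions can exceed the true value. For two markers, the first having positive weight, its worst case in the increasing convex order is a uniform scan statistic, at all sample sizes. This gives the exact maximal bias and an asymptotically sharp lower confidence bound. Measured in true standard errors, the largest asymptotic bias for two markers grows like the square root of the logarithm of the ratio of the sample sizes. For any fixed number $p$ of markers, in a range of moderate deviations, the smallest worst-case error probability of any estimator has the order of a $\chi_p$ tail. That of the empirical MLS has the order of a $\chi_{2p-1}$ tail.

*AMS subject classifications.* Primary: 62G15; Secondary: 62C20, 62H30.

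*Key words and phrases:* Least favorable distribution; Linear combination; Receiver operating characteristic curves; Scan statistic.

## 1 Introduction

For a single continuous marker, the area $P\{X>Y\}$ under the receiver operating characteristic (ROC) curve is estimated by the Wilcoxon-Mann-Whitney statistic, whose worst behavior is known. With $n$ cases and $m$ controls, it is no more variable than a binomial proportion based on $N=\min(n,m)$ trials [13, 20].

For $p$ markers, let $\mathbf X\sim F$ and $\mathbf Y\sim G$ be independent. Put $X(\lambda)=X_1+\lambda_1X_2+\dots+\lambda_{p-1}X_p$, and define $Y(\lambda)$ likewise. Given independent random samples from $F$ and $G$, Vexler, Liu, Schisterman and Wu [22] considered, mainly for $p=2$,

$$\rho(\lambda)=P\{X(\lambda)>Y(\lambda)\},\qquad \hat\rho_{nm}(\lambda)=\frac1{nm}\sum_{j=1}^n\sum_{k=1}^m I\{X_j(\lambda)>Y_k(\lambda)\}.$$

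They estimated the MLS $\rho=\sup_\lambda\rho(\lambda)$ by $\hat\rho=\sup_\lambda\hat\rho_{nm}(\lambda)$. We keep this convention, in which the first marker has positive weight. They gave three upper confidence bounds: one of Birnbaum-McCarty type, one using the true standard error, and

$$\rho\le\hat\rho+\frac{z_\alpha}{2\sqrt N},\tag{1.1}$$

where $z_\alpha$ is the upper $\alpha$ point of the standard normal law.

Maximization can only help an upper bound, so the difficulty lies on the other side. (Inequality (3.20) of [22], called a lower bound there, again controls the event that $\rho$ exceeds the upper limit.) How much must be subtracted from $\hat\rho$ to be safe for all distributions? Can the true standard error be used? Can another estimator do better?

Asymptotic inference at a fixed pair of distributions is developed in [6, 9]. Uniform bounds of order $N^{-1/2}$ follow from [7, 19], without sharp constants. The limits of distribution-free inference in the direction of (1.1) are studied, for general model classes, in [15]. The closest exact result concerns one symmetric bivariate sample: it is the null law of Hodges' sign test [12], whose limit is given by Ajne [1].

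In this note we first take $p=2$. Section 2 finds the exact worst case of $\hat\rho$ in the increasing convex order. Section 3 shows that, for $\alpha<1/2$, the asymptotic lower counterpart of (1.1) requires exactly the $\chi_3$ quantile, where $\chi_\nu$ is the length of a standard normal vector in $\mathbb R^\nu$. It also gives the sharp margin at each $\rho<1$ and the narrowest asymptotic band of fixed width for $\rho(\lambda)$. It then shows that, when several optimal combinations are allowed, no fixed multiple of the standard error serves for all ratios $m/n$. Section 4 treats arbitrary estimators and any fixed $p$, up to constant factors in the error probability. Section 5 revisits the example of [22], and Section 6 lists what remains open.

## 2 The worst case in finite samples

Let $\mathcal P_p$ be the class of pairs $(F,G)$ of absolutely continuous distributions on $\mathbb R^p$, and let $\mathcal P_p(\rho)$ consist of those with MLS $\rho$. In Sections 2 and 3, $p=2$, $q=1-\rho$, and $X(\pm\infty)=\pm X_2$, likewise for $Y$. Since $\rho(\infty)+\rho(-\infty)=1$, we have $\rho\ge1/2$. We assume the following conditions of [22] only where stated.

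(A) *Ordered markers:* $P\{X_1>Y_1\}>P\{X_2>Y_2\}>1/2$.

(U) *Unique peak:* $\rho(\lambda)$ has a single maximizer in $[-\infty,\infty]$.

Let $\mathbb P_{nm}$ be the empirical measure of the $nm$ differences $\mathbf X_j-\mathbf Y_k$, and $\mathbb P_N$ that of $N$ independent copies of $\mathbf Z=\mathbf X-\mathbf Y$. Hoeffding [13, Section 5] observed that $\mathbb P_{nm}$ is an average, over matchings of cases with controls, of copies of $\mathbb P_N$. Hence, for every convex functional $\Psi$,

$$E\Psi(\mathbb P_{nm})\le E\Psi(\mathbb P_N).\tag{2.2}$$

For independent uniform variables $U_1,\dots,U_N$ on $[0,1]$, the scan statistic [16] is

$$S_N(\rho)=\max_{0\le t\le q}\#\{i:\ t\le U_i\le t+\rho\}.$$

**Proposition 2.1** *For all $n,m$, all $\rho\in[1/2,1)$ and every nondecreasing convex $\psi:\mathbb R\to\mathbb R$,*

$$\sup_{\mathcal P_2(\rho)}E\psi(\hat\rho)=E\psi\big(S_N(\rho)/N\big).$$

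*In particular, with $K\sim\mathrm{Bin}(N,2q)$,*

$$\sup_{\mathcal P_2(\rho)}E(\hat\rho-\rho)=\frac1{2N}\sum_{j=0}^{N-1}\binom j{\lfloor j/2\rfloor}2^{-j}P\{K>j\}.\tag{2.3}$$

*If $\rho>1/2$, imposing (A) and (U) does not change these suprema.*

**Proof.** The difference $Z(\lambda)=Z_1+\lambda Z_2$ changes sign once, at $\Lambda=-Z_1/Z_2$, and $\Lambda$ has a continuous law. Put $c=P\{Z_2<0\}$ and

$$l(\lambda)=P\{Z_2<0,\Lambda<\lambda\},\qquad r(\lambda)=c+P\{Z_2>0,\Lambda<\lambda\}.$$

Then $\rho(\lambda)=r(\lambda)-l(\lambda)$. Define $U=l(\Lambda)$ if $Z_2<0$ and $U=r(\Lambda)$ if $Z_2>0$. This variable is uniform on $[0,1]$, and for all $\lambda$

$$I\{l(\lambda)<U<r(\lambda)\}\le I\{Z(\lambda)>0\}\le I\{l(\lambda)\le U\le r(\lambda)\}.\tag{2.4}$$

These intervals have length at most $\rho$. Therefore

$$\hat\rho\le\max_{0\le t\le q}\mathbb P_{nm}\{t\le U\le t+\rho\},\tag{2.5}$$

and (2.2) gives the upper bound.

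As $t$ runs from $0$ to $q$, the $U_i$ in $(q,\rho)$ stay inside the window $[t,t+\rho]$. Each of the other $K$ points enters or leaves once. The two possibilities are equally likely and independent of the time of the change. Thus $S_N(\rho)$ is the initial count, of mean $N\rho$, plus the maximum of a simple random walk of $K$ steps. Step $j+1$ raises the maximum of such a walk with probability $\frac12\binom j{\lfloor j/2\rfloor}2^{-j}$. Hence $ES_N(\rho)/N-\rho$ is the right side of (2.3).

For sharpness, assume $n\le m$; otherwise replace $(\mathbf X,\mathbf Y)$ by $(-\mathbf Y,-\mathbf X)$. For $0<\eta<1$, let $G$ be uniform on the disc of radius $\eta$ about the origin, and let

$$F=2q\,\mathbf N(\mathbf 0,\mathbf I)+(2\rho-1)F_1,$$

where $F_1$ is the product of the uniform law on $[1/\eta,2/\eta]$ and $\mathbf N(1,1)$. By symmetry, $\rho(\lambda)=q+(2\rho-1)\pi(\lambda)$, where $\pi(\lambda)$ is the separation of $F_1$ from $G$. We have $\pi(0)=1$, $\pi(\lambda)<1$ elsewhere on $[-\infty,\infty]$, and $\pi(\infty)>1/2$. So the pair lies in $\mathcal P_2(\rho)$, and it satisfies (A) and (U) if $\rho>1/2$.

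Let $\eta\to0$, generating the samples by rescaling fixed variables. On every bounded range of $\lambda$, the cases drawn from $F_1$ eventually exceed all controls. Each of the $K$ normal cases crosses all controls, in one direction, within a shrinking interval about its own value of $-X_1/X_2$. These values are distinct, and the directions are fair signs independent of them. This is the description of the scan statistic given above. Hence $\hat\rho$ converges in law to $S_N(\rho)/N$. ∎

**Remark 2.1.** For fixed $\rho$, the bias (2.3) is asymptotic to $2\sqrt{q/(\pi N)}$. The proposition also gives the finite-sample bound

$$P\{\hat\rho\ge x\}\le\inf_{y<x}\frac{E(S_N(\rho)/N-y)_+}{x-y}.$$

**Remark 2.2.** The kernel estimator of [22], with a nonrandom bandwidth, has no smaller worst case. Multiplying all data by $L$ changes neither $\rho$ nor $\hat\rho$. As $L\to\infty$, the kernel estimate at an empirical maximizer without ties tends to $\hat\rho$.

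## 3 Confidence bounds for two markers

Convex order does not compare quantiles, so sharp confidence bounds need two further facts. Write

$$\beta_{nm}(t)=\sqrt N\big(\mathbb P_{nm}\{U\le t\}-t\big).$$

Let $B$ be a Brownian motion, $B^0(t)=B(t)-tB(1)$, and let $\xi$ be an independent standard normal variable, with density $\phi$ and distribution function $\Phi$.

**Lemma 3.1** *Every sequence of pairs in $\mathcal P_2$ and of sample sizes with $N\to\infty$ has a subsequence along which $\beta_{nm}$ converges weakly to a continuous centered Gaussian process $\beta$. The covariance of $B^0$ minus that of $\beta$ is nonnegative definite.*

**Proof.** The modulus of continuity is a convex functional. By (2.2), its mean for $\beta_{nm}$ is at most its mean for the uniform empirical process. This gives tightness, with continuous limits.

For a step function $f$, the statistic $\int f\,d\beta_{nm}$ differs from its Hájek projection by a term of variance at most $N\operatorname{Var}f(U)/(nm)$. The projection is a sum of independent centered terms of size $O(N^{-1/2})$, so its limits are centered Gaussian. By (2.2), their variance is at most $\operatorname{Var}f(U)=\operatorname{Var}\int f\,dB^0$. ∎

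In particular, the jumps of $\beta_{nm}$ are negligible, and (2.4) gives, uniformly in $\lambda$,

$$\sqrt N\big(\hat\rho_{nm}(\lambda)-\rho(\lambda)\big)=\beta_{nm}(r(\lambda))-\beta_{nm}(l(\lambda))+o_P(1).\tag{3.6}$$

The next lemma is known. Its first part is Anderson's inequality [2]. Its second part is a property of sections of convex sets (see [8]), whose short proof we include.

**Lemma 3.2** *Let $V,V'$ be independent centered Gaussian vectors and $x>0$. Then $P\{\max|V_i|>x\}\le P\{\max|V_i+V_i'|>x\}$. The same holds without absolute values if its right side is then less than $1/2$.*

**Proof of the second part.** By adding a small independent normal vector and passing to the limit, we may take $V$ nonsingular. Ehrhard's inequality [10] says that $g(v)=\Phi^{-1}(P\{\max(V_i+v_i)\le x\})$ is concave. Thus $g(v)\le g(0)+b\cdot v$ for some $b$, and

$$\tfrac12<E\Phi(g(V'))\le\Phi\Big(g(0)\big/\sqrt{1+\operatorname{Var}(b\cdot V')}\Big).$$

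Hence $g(0)>0$, and the right side is at most $\Phi(g(0))$. ∎

Finite grids extend Lemma 3.2 to continuous processes.

### 3.1 Lower confidence bounds for ρ

With $\chi_3$ independent of $\xi$, put

$$T_\rho=\sqrt{q/2}\;\chi_3+\sqrt{q(\rho-1/2)}\;\xi .$$

**Proposition 3.1** *Let $N\to\infty$, $1/2\le\rho_N\to\rho<1$ and $x_N\to x$, where $P\{T_\rho>x\}<1/2$. Then*

$$\sup_{\mathcal P_2(\rho_N)}P\{\sqrt N(\hat\rho-\rho_N)>x_N\}\to P\{T_\rho>x\}.$$

*If $\rho_N>1/2$, the same holds with (A) and (U) imposed.*

**Proof.** On $[0,q]$, the processes

$$B^0(t+\rho)-B^0(t)\qquad\text{and}\qquad 2^{-1/2}\big(2B(t)-B(q)\big)+\sqrt{q(\rho-1/2)}\,\xi$$

both have covariance $\rho q-|s-t|$. By Pitman's theorem [18], $2\max_{t\le q}B(t)-B(q)$ has the law of $\sqrt q\,\chi_3$. So the maximum of either process has the law of $T_\rho$.

By the example in Proposition 2.1, the supremum is at least $P\{\sqrt N(S_N(\rho_N)/N-\rho_N)>x_N\}$. Donsker's theorem shows that this tends to $P\{T_\rho>x\}$.

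Conversely, take any sequence of pairs and a subsequence as in Lemma 3.1. Note that $x>0$, and choose $0<x'<x$ with $P\{T_\rho>x'\}<1/2$. By (2.5) and Lemma 3.2, the upper limit of the probabilities is at most

$$P\Big\{\max_{0\le t\le q}\big(\beta(t+\rho)-\beta(t)\big)>x'\Big\}\le P\{T_\rho>x'\}.$$

Let $x'\uparrow x$. ∎

For $0<\alpha<1/2$, let $t_\alpha(\rho)$ be the upper $\alpha$ point of $T_\rho$. It follows that

$$\rho_L=\inf\{v\in[1/2,1]:\ \hat\rho\le v+t_\alpha(v)/\sqrt N\}\tag{3.7}$$

is a lower confidence bound of asymptotic level $1-\alpha$, uniformly over pairs with $\rho$ bounded away from 1. The critical value $t_\alpha(\rho)$ cannot be reduced at any $\rho<1$.

### 3.2 Bounds of fixed width

We use the formula [1]

$$H(u):=P\Big\{\max_{0\le s\le1}|2B(s)-B(1)|>u\Big\}=4u\sum_{j\ge0}\phi\big((2j+1)u\big).$$

**Proposition 3.2** *Let $u>0$ and $N\to\infty$.*

*(i) If $P\{\chi_3>u\}<1/2$, then $\sup_{\mathcal P_2}P\{2\sqrt N(\hat\rho-\rho)>u\}\to P\{\chi_3>u\}$.*

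*(ii) $\sup_{\mathcal P_2}P\{2\sqrt N\sup_\lambda|\hat\rho_{nm}(\lambda)-\rho(\lambda)|>u\}\to H(u)$.*

*(iii) For any other estimator of the curve $\rho(\lambda)$, the lower limit of the supremum in (ii) is at least $H(u)$.*

**Proof.** Parametrize the monotone path $(l(\lambda),r(\lambda))$ by $s=l+r-c\in[0,1]$. The resulting functions $l_s,r_s$ are 1-Lipschitz. Along a subsequence they converge uniformly, and by (3.6) the normalized error process converges to $2(\beta(r_s)-\beta(l_s))$. By Lemma 3.1, its covariance is dominated by that of

$$2\big(B^0(r_s)-B^0(l_s)\big)+\big(2(r_s-l_s)-1\big)B(1)=\int_0^1\big(2I_{[l_s,r_s]}-1\big)\,dB,$$

because $B^0$ and $B(1)$ are independent. The intervals $[l_s,r_s]$ share a point, so the symmetric difference of two of them has length $|s-t|$. The last process therefore has covariance $1-2|s-t|$, which is that of $2B(s)-B(1)$. Since $\hat\rho-\rho\le\sup_\lambda(\hat\rho_{nm}(\lambda)-\rho(\lambda))$, Lemma 3.2 gives the upper bounds in (i) and (ii), as in the preceding proof.

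The lower bound in (i) is Proposition 3.1 at $\rho=1/2$. That in (ii) follows from (iii).

For (iii), assume $n\le m$ and fix $k$. Let $G$ be uniform on a small disc about the origin. Let $F_\theta$ spread mass $(1\pm\theta_i)/(2k)$ uniformly over a small disc about $\pm(1/2-i,\,1)$, for $i=1,\dots,k$. For small enough discs,

$$2\rho(j)-1=\frac1k\Big(\sum_{i\le j}\theta_i-\sum_{i>j}\theta_i\Big),\qquad j=0,\dots,k.$$

The controls carry no information on $\theta$, and the information per case at $\theta=0$ is $\mathbf I/k$. So the efficient limit law for this vector is that of $(2B(j/k)-B(1))_j$. The local asymptotic minimax theorem [21, Theorem 8.11] bounds the asymptotic worst-case risk, for any bowl-shaped loss, from below by the expected loss under this law. Apply it to the loss $I\{\max_j|x_j|>u\}$ and let $k\to\infty$. ∎

At the 95% level, the constant $1.645$ in (1.1) thus becomes $2.795$ for a lower bound and $3.023$ for a band. Simply reflecting (1.1) gives worst-case limiting coverage $P\{\chi_3\le1.645\}\approx0.56$.

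**Remark 3.1.** In [22, Sections 3.1 and 3.3] the deviation in (ii) is bounded by two Kolmogorov-Smirnov statistics, which are treated as distribution-free. They are so only for a fixed $\lambda$. For $m/n\to\infty$ that argument would give a limit of at most $2e^{-u^2/2}$, which is less than $H(u)$ for $u>1.26$. The consistency of $\hat\rho$ and the upper confidence bounds are unaffected.

### 3.3 Bounds based on the standard error

Now fix a pair with $\rho<1$, and let $n\to\infty$ with $m/n\to\kappa\in[1,\infty)$. Put

$$g_\lambda(\mathbf x)=P\{x(\lambda)>Y(\lambda)\},\qquad f_\lambda(\mathbf y)=P\{X(\lambda)>y(\lambda)\}.$$

Let $W_X,W_Y$ be independent centered Gaussian processes with the covariances of $g_\lambda(\mathbf X)$ and $f_\lambda(\mathbf Y)$, and let $\sigma_X^2(\lambda),\sigma_Y^2(\lambda)$ be their variances. Let $M\subset[-\infty,\infty]$ be the compact set of maximizers of $\rho(\lambda)$, and define

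$$W=W_X+\kappa^{-1/2}W_Y,\qquad\sigma^2=\max_{\lambda\in M}\operatorname{Var}W(\lambda).$$

Thus $\sigma/\sqrt n$ is the largest asymptotic standard error at an optimal combination.

By Lemma 3.1, (3.6) and the Hájek projection, $\sqrt n(\hat\rho_{nm}(\cdot)-\rho(\cdot))$ converges weakly to the continuous process $W$. Also, $\sqrt n(\rho-\rho(\lambda))\to\infty$ uniformly outside each neighborhood of $M$. Hence

$$\sqrt n(\hat\rho-\rho)/\sigma\ \to\ R:=\max_{\lambda\in M}W(\lambda)/\sigma$$

in law; we check below that $\sigma>0$. Under (U), $R$ is standard normal. In general, Gaussian concentration [4] gives $P\{|R-ER|>t\}\le2e^{-t^2/2}$, so $ER$ determines each fixed quantile up to a bounded term.

**Proposition 3.3** *For every pair in $\mathcal P_2$ with $\rho<1$,*

$$ER\le\sqrt{\log\kappa}+13 .$$

*As $\kappa\to\infty$, there are such pairs, depending on $\kappa$ and having several peaks, for which*

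$$ER\ge\sqrt{\tfrac23\log\kappa}-o(1).$$

**Proof.** We start with a rough lower bound on the variance (for sharp ones, see [3]). Fix $\lambda\in M$, choose $b$ with $P\{X(\lambda)\ge b\}=1/4$, and put $\gamma=P\{Y(\lambda)\ge b\}$. On the first of these events $g_\lambda-\rho\ge q-\gamma$, so $q-\gamma\le2\sigma_X(\lambda)$. On the second, $\rho-f_\lambda\ge1/4$, so $\gamma\le4\sigma_Y(\lambda)$. Therefore $0<q\le6\sigma\sqrt\kappa$.

If $s<t$ lie in $M$, then $P\{s<\Lambda<t\}\le2q$, since on this event $Z(s)$ or $Z(t)$ is negative. Hence $M$ can be covered by at most $\lceil2q/\sigma\rceil\le13\sqrt\kappa$ intervals $[s,t]$ with $s,t\in M$ and $P\{s<\Lambda<t\}\le\sigma$.

Fix one such interval. Put $\Gamma_\lambda(\mathbf x)=\{\mathbf y:y(\lambda)<x(\lambda)\}$ and

$$V(\mathbf x)=G\big(\Gamma_s(\mathbf x)\,\triangle\,\Gamma_t(\mathbf x)\big).$$

Then $EV(\mathbf X)\le\sigma$. For fixed $\lambda$ the half-planes $\Gamma_\lambda(\mathbf x)$ are nested, so

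$$|V(\mathbf x)-V(\mathbf x')|\le|g_s(\mathbf x)-g_s(\mathbf x')|+|g_t(\mathbf x)-g_t(\mathbf x')|.$$

Taking $L_2$ norms for independent arguments shows that $V(\mathbf X)$ has standard deviation at most $2\sigma$. Thus $\|V\|_2\le3\sigma$.

For $\lambda\in[s,t]$, write $g_\lambda-g_s=V^+_\lambda-V^-_\lambda$, where $V_\lambda^\pm(\mathbf x)$ is the mass of controls that $\mathbf x$ has crossed upwards or downwards since $s$. Each pair crosses only once. So both families are nondecreasing in $\lambda$ and lie between $0$ and $V$. For $\mu<\lambda$ this gives

$$E(V^\pm_\lambda-V^\pm_\mu)^2\le E(V^\pm_\lambda)^2-E(V^\pm_\mu)^2 .$$

Compare the Gaussian process of each family with a Brownian motion at times $E(V_\lambda^\pm)^2$. The Sudakov-Fernique inequality [4] yields

$$E\max_{[s,t]}W_X\le2\sqrt{2/\pi}\,\|V\|_2<5\sigma .$$

The same argument applies to $\kappa^{-1/2}W_Y$. So the maximum of $W$ over $M\cap[s,t]$ has mean at most $10\sigma$. It is sub-Gaussian about its mean with variance factor $\sigma^2$. Maximizing over the intervals gives

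$$ER\le10+\sqrt{2\log(13\sqrt\kappa)}\le\sqrt{\log\kappa}+13.$$

For the example, fix $k\ge2$, put $L=8k^2$, and for $1\le i,j\le k$ take the points

$$\mathbf x_i=(i^2,-2i),\qquad\mathbf y_j^\pm=\big(\tfrac14-j^2\mp Lj,\ \pm L\big).$$

Then

$$x_i(\lambda)-y_j^\pm(\lambda)=(i-j)^2-\tfrac14-(2i\pm L)(\lambda-j).$$

This formula shows three things.

- If $|\lambda-j|\ge1/2$, every $\mathbf x_i$ scores above exactly one of $\mathbf y_j^\pm$.
- The point $\mathbf x_j$ never scores above both of $\mathbf y_j^\pm$.
- At $\lambda_j=j+1/(2L)$, the point $\mathbf x_j$ scores above one of them, and every other $\mathbf x_i$ scores above both.

The margins in the first two statements are at least a positive multiple of $1+|\lambda|$. So all three persist when the points are replaced by small discs of equal radius. Let $F$ be uniform on the $k$ discs $D_i$ about the $\mathbf x_i$, and $G$ uniform on the other $2k$ discs.

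If $|\lambda-j|<1/2$, then

$$g_\lambda\le\frac12+\frac{1-I_{D_j}}{2k}$$

on the support of $F$, with equality at $\lambda_j$. If there is no such $j$, then $g_\lambda=1/2$. Hence every $\lambda_j$ lies in $M$, and at each point of $M$ equality holds almost everywhere for some $j$. Thus $\sigma^2\le1/(4k^3)+1/(4\kappa)$.

For independent standard normal $\xi_j$, the vector $(W_X(\lambda_j))_j$ has the law of $(\xi_j-\bar\xi)_j/(2k^{3/2})$. By Jensen's inequality,

$$ER\ge\frac{E\max_{j\le k}\xi_j}{\sqrt{1+k^3/\kappa}}.$$

Take $k=\lfloor(\kappa/\log\kappa)^{1/3}\rfloor$ and use $E\max_{j\le k}\xi_j=\sqrt{2\log k}-o(1)$. ∎

## 4 Arbitrary estimators and any number of markers

Fix $p\ge2$. In this section $c,C$ and the constants implied by $\asymp$ are positive and depend only on $p$. Recall that $P\{\chi_\nu>u\}$ has order $u^{\nu-2}e^{-u^2/2}$ for $u\ge1$.

**Proposition 4.1** *There is $N_p$ such that, for $N\ge N_p$ and $1\le u\le N^{1/4}$,*

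$$\inf_{\tilde\rho}\sup_{\mathcal P_p}P\{2\sqrt N|\tilde\rho-\rho|\ge u\}\asymp P\{\chi_p>u\},\tag{4.8}$$

$$\sup_{\mathcal P_p}P\{2\sqrt N|\hat\rho-\rho|\ge u\}\asymp P\{\chi_{2p-1}>u\}.\tag{4.9}$$

*The infimum is over all estimators, which may depend on $u$. Its order is attained by*

$$\tilde\rho=\hat\rho-\frac{(p-1)\log u}{2u\sqrt N}.$$

**Proof.** *Upper bounds.* The sets $\{\mathbf z:z(\lambda)>0\}$ have Vapnik-Chervonenkis dimension $p-1$, so their $L_1$ covering numbers are at most $C\varepsilon^{-(p-1)}$ under every probability measure [11]. For such a class, Talagrand's inequality [19, Theorem 1.1] states that $D^*=2\sqrt N\sup_\lambda|\mathbb P_N\{z(\lambda)>0\}-\rho(\lambda)|$ satisfies

$$P\{D^*>t\}\le Ct^{2p-3}e^{-t^2/2},\qquad t\ge1/2 .$$

Let $D$ be the same quantity for $\mathbb P_{nm}$. By Markov's inequality and (2.2), for $v\ge1$,

$$P\{D\ge v\}\le2v\,E\Big(D^*-v+\frac1{2v}\Big)_+\le Cv^{2p-3}e^{-v^2/2}.\tag{4.10}$$

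This gives the upper bound in (4.9).

A binomial proportion based on $N$ trials falls $t/(2\sqrt N)$ or more below its mean with probability at most $6(1-\Phi(t))$ [17]. Transfer this bound in the same way, at values of $\lambda$ with $\rho(\lambda)\uparrow\rho$. Since $\hat\rho\ge\hat\rho_{nm}(\lambda)$, we get

$$P\{2\sqrt N(\rho-\hat\rho)\ge v\}\le Cv^{-1}e^{-v^2/2}.\tag{4.11}$$

Put $s=(p-1)(\log u)/u$. For large $u$, apply (4.10) at $v=u+s$ and (4.11) at $v=u-s$. Both bounds are at most $Cu^{p-2}e^{-u^2/2}$. For bounded $u$ it suffices to enlarge $C$. This proves the upper bound in (4.8).

*Lower bounds.* We compare one pair with a mixture of alternatives, as is usual in minimax testing [14]. Assume $n=N$. Let $\lambda^1,\dots,\lambda^k$ be the points of the lattice $(L/u^2)\mathbb Z^{p-1}$ in $[0,1]^{p-1}$. Let $\pi d_{jl}$ be the angle between $(1,\lambda^j)$ and $(1,\lambda^l)$. Since $d_{jl}\ge c|\lambda^j-\lambda^l|$, we can fix $L=L(p)$ so that

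$$\sum_{l\ne j}e^{-d_{jl}u^2/2}\le\frac12\quad\text{for all }j,\qquad k\asymp u^{2(p-1)}.\tag{4.12}$$

The hyperplanes $x(\lambda^j)=0$ divide $\mathbb R^p$ into open cones. Choose a closed ball inside each, with opposite balls in opposite cones. Let $F_0$ spread the standard normal measure of each cone uniformly over its ball. Put $e_j(\mathbf x)=\operatorname{sign}x(\lambda^j)$. Let $G$ be uniform on a ball about the origin, so small that $X(\lambda^j)-Y(\lambda^j)$ has sign $e_j(\mathbf X)$ for all $j$.

Let $F_j$ have density $1+\theta e_j$ with respect to $F_0$, where $\theta=2u/\sqrt N$. Write $P_j$ for the law of the data under $(F_j,G)$. By symmetry, $\rho=1/2$ under $P_0$. Under $P_j$ with $j\ge1$, we have $\rho\ge1/2+u/\sqrt N$.

Put $S_j=\sum_{i\le N}e_j(\mathbf X_i)$. For $x\ge u$, consider the disjoint events

$$A_j(x)=\{S_j\ge x\sqrt N,\ S_l<S_j\text{ for all }l\ne j\}.$$

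Under $P_0$, condition on the signs $e_j(\mathbf X_i)$, of which $N_+$ are positive and $N_-<N_+$ are negative. By symmetry, passing from $j$ to $l$ reverses each sign independently with probability $d_{jl}$. So the conditional probability of $S_l\ge S_j$ is at most

$$\inf_{t\ge0}\exp\big[d_{jl}\{N_+(e^{-t}-1)+N_-(e^t-1)\}\big]=e^{-d_{jl}(\sqrt{N_+}-\sqrt{N_-})^2}\le e^{-d_{jl}S_j^2/(2N)}.$$

By (4.12) and Stirling's formula, for $u\le x\le2N^{1/4}$ and large $N$,

$$\sum_jP_0(A_j(x))\ge\frac k2P_0\{S_1\ge x\sqrt N\}\ge ckx^{-1}e^{-x^2/2}.\tag{4.13}$$

Since $\hat\rho\ge1/2+S_j/(2N)$, the choice $x=u$ gives the lower bound in (4.9).

Now take $x=u+(8+\log k)/(2u)$, so that $x\le u+C\le2N^{1/4}$ for large $N$. We may also assume $\theta^2\le1/2$. On $A_j(x)$,

$$\log\frac{dP_j}{dP_0}=\frac N2\log(1-\theta^2)+S_j\operatorname{artanh}\theta\ge-2u^2-\frac{8u^4}N+2ux\ge\log k.$$

For any estimator, let $\mathcal E=\{\tilde\rho\ge1/2+u/(2\sqrt N)\}$. An error of the size in (4.8) occurs on $\mathcal E$ under $P_0$, and on its complement under every other $P_j$. By (4.13),

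$$P_0(\mathcal E)+\frac1k\sum_{j=1}^kP_j(\mathcal E^c)\ge\sum_jP_0(A_j(x))\ge c\sqrt k\,u^{-1}e^{-u^2/2}\ge cu^{p-2}e^{-u^2/2}.$$

The left side is at most twice the worst-case error probability, which proves (4.8). ∎

**Remark 4.1.** Proposition 4.1 also holds when $\rho$ and $\hat\rho$ are maximized over all nonzero coefficient vectors. The class of half-spaces is then a union of $2p$ classes of the kind used above, and the lower bounds need no change.

## 5 An example

The coronary heart disease study analyzed in [22] has $n=143$ cases and $m=799$ controls. Combining cholesterol and glucose gives $\hat\rho=0.735$, with a reported 95% upper bound of $0.803$. Cholesterol alone gives an estimated area of $0.668$.

Proposition 3.2 supplies the asymptotic 95% lower bound

$$0.735-\frac{2.795}{2\sqrt{143}}\approx0.618,$$

and (3.7) improves it to about $0.625$. For $\rho$ near $0.7$, the maximal bias (2.3) is about $0.05$, which is comparable with the apparent gain of $0.067$. These are worst-case figures and do not show that the gain is spurious. They show how much the value of $\hat\rho$ alone can guarantee without assumptions on the populations.

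## 6 Conclusion and discussion

When a second marker is added, the scan statistic takes over the role that the binomial distribution plays for one marker. The resulting bias and asymptotic confidence margins are sharp, and for $1/2<\rho<1$ the ordering and uniqueness conditions of [22] do not reduce them. For fixed $p$ and in the range of Proposition 4.1, each further marker costs the empirical MLS two degrees of freedom in the tail of its error. It costs the best estimator one.

Three questions remain open. Proposition 3.3 places the coefficient of $\log\kappa$ only between $2/3$ and $1$. Proposition 4.1 does not give the best constant among all estimators, even for $p=2$. Finally, the reduction (2.4) to intervals is special to two markers. The bounds of [5] for convex programs with discarded constraints address a related one-sample problem in any dimension, but we know of no exact counterpart of Proposition 2.1 for $p\ge3$.
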